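\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bF}{\mathbf{F}}

\title{Invasive alien species management with Allee effect:\\
The exact region of guaranteed extinction in a two-region model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an invasive alien species has a strong Allee effect, small enough invasions die out however they are governed. Boucekkine, Ruan and Sahlin made this precise in a two-region model of prevention and eradication. Assuming weak migration, they exhibited a set of initial populations that leads to extinction under a central planner and under open-loop and Markovian Nash equilibria. For the same model, with no restriction on the migration rates, we determine the largest set on which this conclusion holds for all discount rates and all cost functions of their class. It is bounded by two curves, each solving a scalar differential equation. From this set, every policy of finite cost leads to extinction at an exponential rate. For every initial state outside it, there are costs and a large discount rate for which a planner's optimum, an open-loop equilibrium and a Markovian equilibrium (on a compact invariant state space) exist and all let the species persist. For the planner, the discount rate can be prescribed. We also prove that, when one migration rate is small, there are costs and a discount rate for which Nash players reach extinction from states where the planner does not. Finally, under an explicit condition that lets one region eliminate the species on its own, all three settings lead to extinction from every state once the discount rate is small enough for the given costs.
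\end{abstract}

\noindent\textbf{Keywords:} invasive alien species, Allee effect, differential games, basin of attraction, cooperation, invariant sets

\section{Introduction}

An invasive alien species (IAS) that has entered one country can usually reach the neighbouring ones, so its fate depends on several governments. Each can remove individuals on its own territory and obstruct their entry at its border. Many invaders also decline when they are rare. This Allee effect is an asset for management, because a population pushed below a threshold disappears without further effort \cite{TBL}. With two connected regions the threshold is no longer a single number, and its position depends on what the governments do at the border.

Without management, patch models with an Allee effect have been studied at length, for instance by Amarasekare \cite{Am}. For two identical patches with cubic growth and constant symmetric dispersal, Kang and Lanchier \cite{KL} proved extinction whenever both populations start below the Allee threshold. Potapov and Lewis \cite{PL} studied how a single manager can use the threshold to stop an invasion in a system of lakes. Strategic control of a mobile harmful species is analysed by Costello et al.\ \cite{CQT} and Lampert et al.\ \cite{LHS}. Thresholds and strategic behaviour also meet in the shallow lake game \cite{MXZ,CXZ}.

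The closest work, and our starting point, is that of Boucekkine, Ruan and Sahlin \cite{BRS}. They introduced the Allee effect into a two-region game of prevention and eradication. Their main analytical result \cite[Proposition 4]{BRS} assumes that the migration rates $m_l$, growth rates $r_l$, carrying capacities $K_l$ and Allee threshold $A$ satisfy
\begin{equation}\label{weak}
m_im_j<\frac{r_ir_j}{K_iK_j}A^2 .
\end{equation}
It gives a set $\hat\Omega$, independent of the costs, from which the species dies out under a central planner and under Nash competition. This is a sufficient condition only, and \eqref{weak} fails for the parameters used in their simulations. On the basis of these simulations they also report that cooperation enlarges the basin of extinction.

We replace the sufficient condition by a necessary and sufficient one, valid for all migration rates and for general bistable growth laws (Theorem \ref{main}). The relevant set $\Omega^*$ is determined by two policies only: those in which the border is open in one direction and closed in the other. Inside $\Omega^*$, boundary included, every policy of finite cost leads to extinction. Outside $\Omega^*$, the species persists under optimal and equilibrium behaviour for a suitable choice of costs and discount rate. Hence no larger set can appear in a statement that is independent of these data. The converse requires equilibria to exist, a question left aside in \cite{BRS}, and we prove existence for the family of data that we use.

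Two further results describe what can happen outside $\Omega^*$. If one migration rate is small, the cooperative and non-cooperative basins need not contain one another (Proposition \ref{nest}). If one region can eliminate the species unilaterally and the discount rate is small, every optimal or equilibrium path leads to extinction (Proposition \ref{patient}).

Two of our tools are borrowed. Bounding an invariant set by integral curves of extreme controls is a standard idea of viability theory; see Aubin \cite{Au} and, for biological models, De Lara and Sepulveda Salcedo \cite{DS} and Aschenbruck et al.\ \cite{AEPS}. The explicit costate formula for large discount rates belongs to the theory of dominating discount; see Aseev and Veliov \cite{AV}. We prove what we need from both.

Section 2 recalls the model. Section 3 contains the existence results. Section 4 constructs the two threshold curves. Section 5 presents the main theorem and its complements, and Section 6 applies them to the parameters of \cite{BRS}. Section 7 concludes. The longer proofs are in the Appendix.

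\section{Model and institutional settings}

\subsection{Model}

There are two regions, $i$ and $j$. Throughout, $l$ denotes either of them and $k$ the other one. As in \cite{BRS}, the populations $\bx=(x_i,x_j)\in\mathbb R_+^2$ obey
\begin{equation}\label{state}
\dot x_l=F_l(\bx,\mathbf u,\mathbf v):=f_l(x_l)-u_km_lx_l+u_lm_kx_k-v_lx_l,\qquad l=i,j,
\end{equation}
with $m_i,m_j>0$. Region $l$ chooses the permeability $u_l\in[0,1]$ of its border to incoming individuals and the eradication effort $v_l\in[0,1]$. A \emph{control} is a measurable function of time with these values, and a \emph{path} is a corresponding solution. The \emph{uncontrolled} system has $u_l=1$ and $v_l=0$ for both regions.

\begin{assumption}\label{eco}
For $l=i,j$, $f_l\in C^2(\mathbb R_+)$, and there are numbers $0<A<K_l$ such that $f_l$ vanishes at $0$, $A$ and $K_l$, is positive on $(A,K_l)$, and is negative elsewhere. Moreover $f_l'(0)<0<f_l'(A)$, and $f_l(x)\to-\infty$ as $x\to\infty$.
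\end{assumption}

This covers the law $f_l(x)=r_lx(1-x/K_l)(x-A)/K_l$ of \cite{BRS}. The total population $X=x_i+x_j$ satisfies
\begin{equation}\label{total}
\dot X\le f_i(x_i)+f_j(x_j).
\end{equation}
Fix $M_0>K_i+K_j$ so large that the right side is at most $-1$ when $X\ge M_0$. Under every control, the triangles $D_M=\{\bx\in\mathbb R_+^2:X\le M\}$ with $M\ge M_0$ are forward invariant, and each path enters $D_{M_0}$ in finite time. A path \emph{leads to extinction} if $X(t)\to0$. It \emph{persists} if $\liminf_{t\to\infty}x_l(t)>A$ for some $l$.

\subsection{Institutional settings}

\paragraph{The cost functional.} Region $l$ bears the cost
\[
J_l=\int_0^\infty e^{-\rho t}R_l\,dt,\qquad R_l=n_l(x_l)+p_l(u_l)+q_l(v_l).
\]

\begin{assumption}\label{cost}
The discount rate $\rho$ is positive. The damage $n_l\in C^1(\mathbb R_+)$ is convex and strictly increasing, with $n_l(0)=0$. The functions $p_l$ on $(0,1]$ and $q_l$ on $[0,1)$ are nonnegative, convex, and $C^1$ on $(0,1)$. The first is decreasing, with $p_l(1)=0$ and $p_l(0+)=\infty$. The second is increasing, with $q_l(0)=0$ and $q_l(1-)=\infty$.
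\end{assumption}

This is the class of costs of \cite{BRS}. We set $p_l(0)=q_l(1)=\infty$ and call $(\rho,n_l,p_l,q_l)$ the \emph{economic data}. Both assumptions are in force throughout the paper.

\paragraph{The three settings.} A \emph{planner's optimum} is a control that minimises $J_i+J_j$. An \emph{open-loop equilibrium} is a control in which each pair $(u_l,v_l)$ minimises $J_l$, given the other pair as a function of time. A \emph{Markovian equilibrium} is a pair of feedback rules, defined on $\mathbb R_+^2$ or on some $D_M$ with $M\ge M_0$, such that no player can lower its cost from any initial state by replacing its rule with a control.

Discontinuous rules are allowed, with any notion of solution that has two properties. First, the pair of rules and each such unilateral deviation produce a path of \eqref{state}. Second, the continuation of an equilibrium path is an equilibrium path. Both are automatic for Lipschitz rules, and the equilibria that we construct are Lipschitz. A path arising in any of the three settings is called a \emph{managed path}.

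\section{General mathematical approach}

Value functions need not be smooth in problems with thresholds. We therefore work with paths and comparisons of costs, and do not use Hamilton--Jacobi--Bellman equations.

\subsection{Existence of optima and time consistency}

\begin{proposition}\label{basic}
(i) If initial states converge and controls converge weakly$^*$ in $L^\infty$, the paths converge locally uniformly to the path of the limit control. Each $J_l$ is lower semicontinuous for this convergence, and so is $\int_0^1R_l\,dt$.

(ii) A planner's optimum exists, and each player has a best response to any control of the other.

(iii) Along a managed path both costs are finite, so that $u_i,u_j>0$ almost everywhere. The continuation of a managed path from any date is a managed path of the same type.
\end{proposition}

\begin{proof}
In (i) the paths stay in one triangle $D_M$ and are uniformly Lipschitz. Since \eqref{state} is affine in the controls, every locally uniform limit solves it for the limit control, and that solution is unique. The damages converge by dominated convergence. The control costs are convex, and they are strongly lower semicontinuous in $L^1(e^{-\rho t}dt)$ by Fatou's lemma. Hence they are weakly lower semicontinuous. The same argument applies on $[0,1]$.

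The set of controls is weakly$^*$ sequentially compact, which gives (ii). The choice $(u_l,v_l)=(1,0)$ costs region $l$ at most $n_l(M)/\rho$, so managed paths have finite costs. For the planner and the open-loop game, an improvement after some date would, by concatenation, be an improvement from date $0$. For the Markovian game the last assertion is part of the definition.
\end{proof}

\subsection{A family of data for which Nash equilibria exist}

We use the control costs of the simulations in \cite{BRS},
\[
p(u)=\frac1u-1\ge1-u,\qquad q(v)=\frac1{1-v}-1\ge v .
\]
Given $M\ge M_0$, $\varepsilon>0$ and $\eta\in\{1,2\}$, put $B=4M(1+m_j)$ and
\begin{equation}\label{family}
n_i(x)=\rho x,\quad n_j(x)=\eta\rho x,\quad p_i=Bp,\quad p_j=\varepsilon p,\quad q_i=q_j=Bq .
\end{equation}
For small $\varepsilon$, the only cheap instrument is prevention by region $j$.

\begin{proposition}\label{exist}
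Fix $M$, $\varepsilon$ and $\eta$, and let $\rho$ be sufficiently large. For the data \eqref{family} and each initial state in $D_M$, the planner's optimum and the open-loop equilibrium exist and are unique. There is also a Lipschitz Markovian equilibrium on $D_M$ whose paths are the open-loop equilibrium paths. In all three cases $u_i=1$ and $v_i=v_j=0$. The flow into region $j$ satisfies
\begin{equation}\label{leak}
u_jm_ix_i\le\omega:=\sqrt{2\varepsilon m_iM}
\end{equation}
in the two equilibria, and for the planner if $\eta=2$. If $\eta=1$, the planner chooses $u_j=1$.
\end{proposition}

The proof is in the Appendix. For large $\rho$ the shadow costs are almost constant. This rules out the expensive instruments, and it makes the best response of region $j$ a Lipschitz function of the state.

\section{Dynamics of biological invasions}

\subsection{One-way borders}

Suppose that nobody eradicates, that region $l$ leaves its border open, and that region $k$ closes its own. Then \eqref{state} becomes the \emph{one-way system}
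\[
(\Sigma_l)\qquad \dot x_l=f_l(x_l)+m_kx_k,\qquad \dot x_k=f_k(x_k)-m_kx_k ,
\]
which concentrates the species in region $l$. It has a saddle at $(x_l,x_k)=(A,0)$. The stable curve of this saddle is a graph $x_l=\sigma_l(x_k)$ across the whole square $[0,A]^2$.

\begin{proposition}\label{curves}
For $A'>A$ close enough to $A$, there is a unique $C^1$ function $\sigma_l:[0,A']\to(0,A]$ such that
\begin{equation}\label{sigma}
\bigl(m_ky-f_k(y)\bigr)\sigma_l'(y)=-f_l(\sigma_l(y))-m_ky,\qquad \sigma_l(0)=A .
\end{equation}
It satisfies $-1<\sigma_l'<0$ and $\sigma_l'(0)=-m_k/(m_k+f_l'(A)-f_k'(0))$. If $\bx(0)\in[0,A]^2$ and $x_l(0)>\sigma_l(x_k(0))$, the path of $(\Sigma_l)$ satisfies $x_l(T)>A$ for some $T$.
\end{proposition}

The proof is in the Appendix. We define
\begin{equation}\label{omega}
\Omega^*=\bigl\{\bx\in[0,A]^2:\ x_i\le\sigma_i(x_j),\ x_j\le\sigma_j(x_i)\bigr\}.
\end{equation}
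This compact set depends only on the growth laws and the migration rates. Since $\sigma_l(y)\ge A-y$, it contains the triangle $\{X\le A\}$. Proposition \ref{curves} also gives
\begin{equation}\label{escape}
\bx(0)\notin\Omega^*\ \Longrightarrow\ \text{for some $l$ and $T\ge0$, the path of $(\Sigma_l)$ has } x_l(T)>A .
\end{equation}

\subsection{Arbitrary policies}

Consider any control. While $x_k\le A'$, put $z_l=x_l-\sigma_l(x_k)$ and $\mu_l=-\sigma_l'(x_k)\in(0,1)$. By \eqref{state},
\[
\dot z_l=f_l(x_l)+\mu_lf_k(x_k)+(1-\mu_l)(u_lm_kx_k-u_km_lx_l)-v_lx_l-\mu_lv_kx_k .
\]
Equation \eqref{sigma} says that $\mu_lf_k(x_k)=-f_l(\sigma_l(x_k))-(1-\mu_l)m_kx_k$. Therefore
\begin{equation}\label{key}
\begin{aligned}
\dot z_l&=f_l(x_l)-f_l(\sigma_l(x_k))-E_l,\\
E_l&=(1-\mu_l)\bigl[u_km_lx_l+(1-u_l)m_kx_k\bigr]+v_lx_l+\mu_lv_kx_k\ \ge0 .
\end{aligned}
\end{equation}
Every departure from the one-way policy thus pushes the state to the safe side of the curve. In particular, no alternation of open and closed borders can carry the state across it.

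\section{Long-term eradication and the Allee effect}

\subsection{The exact region of guaranteed extinction}

\begin{theorem}\label{main}
Let Assumption \ref{eco} hold, and let $m_i,m_j>0$ be arbitrary. For an initial state $\bx_0\in\mathbb R_+^2$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\bx_0\in\Omega^*$.
\item[(b)] Every control with $u_i,u_j>0$ almost everywhere leads to extinction. (This includes every control of finite cost.)
\item[(c)] For all data satisfying Assumption \ref{cost}, every planner's optimum leads to extinction.
\item[(d)] For all such data, every open-loop equilibrium leads to extinction.
\item[(e)] For all such data, every Markovian equilibrium whose state space contains $\bx_0$ leads to extinction.
\end{enumerate}
If $\bx_0\in\Omega^*$, each path in (b) stays in $\Omega^*$ and satisfies $X(t)=O(e^{-\kappa t})$, where $\kappa=\min_l|f_l'(0)|$. If $\bx_0\notin\Omega^*$, there is a single choice of data for which the unique planner's optimum, the unique open-loop equilibrium and a Lipschitz Markovian equilibrium on some $D_M\ni\bx_0$ all produce paths that persist.
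\end{theorem}

The full proof is in the Appendix; these are its main steps. Identity \eqref{key} makes $\Omega^*$ invariant. Inside $\Omega^*$ the total population cannot increase, and the only possible limits other than the origin are $(A,0)$ and $(0,A)$. A border that is not perfectly closed moves the state strictly below both curves, and this excludes these two limits. Conversely, \eqref{leak} makes managed paths follow a one-way system as closely as we wish, so that \eqref{escape} applies.

\paragraph{Comparison with the earlier region.} By the implication (c)$\Rightarrow$(a), any set on which the conclusion of \cite[Proposition 4]{BRS} holds is contained in $\Omega^*$. The gain is strict even under \eqref{weak}. Indeed, $\hat\Omega$ has a corner $\hat\bx\in(0,A)^2$ at which $f_l(\hat x_l)+m_k\hat x_k=0$ for $l=i,j$.\footnote{In \cite{BRS} the boundary curves of $\hat\Omega$ are specified by a reference to the logistic system, which appears to be a misprint. We read them as $f_l(x_l)+m_kx_k=0$, the curves for which \eqref{weak} produces a crossing in $(0,A)^2$. Only the strictness of the inclusion depends on this reading.} If $\hat x_l\ge\sigma_l(\hat x_k)$, then $\hat x_l=\sigma_l(y)$ for some $y\in[0,\hat x_k]$, and \eqref{sigma} gives the contradiction
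\[
f_l(\hat x_l)+m_k\hat x_k=\bigl(m_ky-f_k(y)\bigr)|\sigma_l'(y)|+m_k(\hat x_k-y)>0 .
\]
So this corner is an interior point of $\Omega^*$.

\paragraph{A prescribed discount rate.} The data used for the converse have a large discount rate. For the planner, impatience is not needed.

\begin{proposition}\label{anyrho}
Let $\bx_0\notin\Omega^*$, and label the regions so that \eqref{escape} holds with $l=i$. Fix any $\rho>0$ and any damage function $n$ as in Assumption \ref{cost}. Put
\[
n_i=\varepsilon n,\quad n_j=n,\quad p_i=p/\varepsilon,\quad p_j=\varepsilon p,\quad q_i=q_j=q/\varepsilon .
\]
If $\varepsilon>0$ is small enough, every planner's optimum and every open-loop equilibrium from $\bx_0$ produces a path that persists.
\end{proposition}

The proof is in the Appendix. Optima exist by Proposition \ref{basic}; we do not claim that equilibria exist for these data. With $n(x)=x^2$, the costs belong to the parametric family simulated in \cite{BRS}.

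\subsection{Cooperation versus Nash competition}

Outside $\Omega^*$ the institutional setting matters, but cooperation does not always favour extinction.

\begin{proposition}\label{nest}
Given $f_i$ and $f_j$, there is $\bar m>0$ with the following property. For all $m_j\in(0,\bar m)$ and $m_i>0$, there are data of the form \eqref{family} with $\eta=1$, and nonempty relatively open sets $O_1,O_2\subset D_{M_0}$, such that the optimum and the two equilibria of Proposition \ref{exist} behave as follows.
\begin{enumerate}
\item[(i)] From $O_1$, the planner's path leads to extinction and the equilibrium paths persist.
\item[(ii)] From $O_2$, the equilibrium paths lead to extinction and the planner's path persists.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. The two regions may have the same growth law and migration rate, in which case they differ only in the cost of prevention. In (ii) the invaded region blocks individuals that try to return to it. This shifts damage to its neighbour, and it also drains its own population below the threshold. An impatient planner gains almost nothing from shifting damage and leaves the border open. The planner's total cost is, of course, still the lower one.

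\subsection{Patient decision makers}

Let $\mathcal E$ be the set of initial states from which at least one control leads to extinction. Every basin of extinction, in any setting, lies in $\mathcal E$. Write $\gamma_l=\sup_{x>0}f_l(x)/x$ for the largest per capita growth rate in region $l$.

\begin{proposition}\label{patient}
Fix cost functions as in Assumption \ref{cost}.
\begin{enumerate}
\item[(i)] For each compact $Q\subset\mathcal E$ there is $\rho_0>0$ such that, for $\rho<\rho_0$, every planner's optimum starting in $Q$ leads to extinction.
\item[(ii)] Suppose that, for at least one region $l$,
\begin{equation}\label{alone}
\gamma_l<1\qquad\text{and}\qquad(1-\gamma_l)(m_k-\gamma_k)>m_l\gamma_k .
\end{equation}
Then there is $\rho_0>0$ such that, for $\rho<\rho_0$, every managed path from every initial state leads to extinction.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Part (i) gives a valid form of the advantage of cooperation: if any equilibrium reaches extinction from a given state, so does a sufficiently patient planner. Under \eqref{alone}, region $l$ can eliminate the species whatever its neighbour does, by opening its border and removing the individuals that arrive.

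\section{Application to the baseline parameters}

The baseline of \cite{BRS} is $A=1$, $K_l=4$, $r_l=0.5$ and $m_l=m=0.4$. Then $f_l(x)=f(x)=x(4-x)(x-1)/32$, with $f'(0)=-1/8$ and $f'(1)=3/32$. Condition \eqref{weak} would require $0.16<1/64$, so the earlier result does not apply.

The two threshold curves are given by the same function $\sigma$, and $\mu:=-\sigma'(0)=64/99$. As $f$ is convex on $[0,1]$, the quantity $W=x_i+\mu x_j-1$ satisfies, along $(\Sigma_i)$ in the unit square,
\[
\dot W\ge f'(1)(x_i-1)+\bigl[\mu f'(0)+(1-\mu)m\bigr]x_j=f'(1)W .
\]
Paths on the graph of $\sigma$ over $[0,1]$ remain in the square, so they have $W\le0$. Hence
\[
1-y\le\sigma(y)\le1-\tfrac{64}{99}\,y\qquad(0\le y\le1).
\]

Three conclusions follow. First, the initial state $(1,0)$ of the first experiment in \cite{BRS} is a vertex of $\Omega^*$. The extinction observed there therefore holds for all costs and in all three settings, with $X(t)=O(e^{-t/8})$.

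Second, a state $(s,s)$ with $99/163<s<1$ is outside $\Omega^*$, although its uncontrolled path solves $\dot s=f(s)$ and tends to the origin. By Proposition \ref{anyrho}, for every discount rate there are costs for which optimal management makes this invasion permanent.

Third, $\gamma_l=9/128$, and the two sides of the second inequality in \eqref{alone} are about $0.31$ and $0.03$. So, for any given costs, sufficiently patient decision makers reach extinction from every initial state, whether or not they cooperate.

\section{Conclusion and discussion}

In the two-region model, $\Omega^*$ is exactly the set of invasions whose disappearance can be guaranteed without knowing the costs or the discount rate. It can be computed from ecological parameters through \eqref{sigma}. Outside $\Omega^*$ eradication may still be feasible, and even optimal, but it is no longer guaranteed. The mechanism behind the boundary is one-sided prevention, which concentrates a dispersed population and can lift it over the Allee threshold.

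The results have limits. For particular economic data the basin of extinction may be larger than $\Omega^*$, and we do not compute it in general. We prove existence of Nash equilibria only for the family \eqref{family} with a large discount rate, and in the Markovian case only on a compact invariant triangle. Our examples use asymmetric costs, so they do not decide whether the basins are nested in a fully symmetric game. Finally, identity \eqref{key} is specific to two regions. With three or more, the worst policy may have to change the direction of flows over time.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{exist}}

All paths stay in the convex set $D_M$. Norms are Euclidean, and $\bF=(F_i,F_j)$.

\paragraph{Step 1: necessary conditions.} Consider the planner, or a player who faces a fixed control of the other. This decision maker minimises
\[
\int_0^\infty e^{-\rho t}\bigl[\rho\,w\cdot\bx+c(a)\bigr]dt,
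\]
where $a$ collects its own controls and $c$ is their cost. The vector $w$ is $(1,\eta)$ for the planner, $(1,0)$ for player $i$ and $(0,\eta)$ for player $j$. Let $a$ be optimal, with path $\bx$. Let $L>0$ bound $\|D_\bx\bF\|$ on $D_M\times[0,1]^4$, and let $\Phi(s,t)$ be the transition matrix of the equation linearised along $(\bx,a)$. For $\rho>L$ define
\begin{equation}\label{costate}
\lambda(t)=\rho\int_t^\infty e^{-\rho(s-t)}\Phi(s,t)^{\top}w\,ds .
\end{equation}
Then $\dot\lambda=\rho(\lambda-w)-(D_\bx\bF)^\top\lambda$. Since $\|\Phi(s,t)-I\|\le e^{L(s-t)}-1$, we have
\[
|\lambda-w|\le\delta:=\frac{3L}{\rho-L}.
\]
Take $\rho$ so large that $\delta\le1/4$ and $2\delta m_iM\le\varepsilon$.

Let $b(t)$ be the unique minimiser of the strictly convex function $H(t,b)=c(b)+\lambda(t)\cdot\bF(\bx(t),b)$. It is measurable, and $c(b)$ is bounded because $\lambda$ and $\bx$ are. For $\theta\in(0,1]$, let $\bx^\theta$ be the path of $a+\theta(b-a)$. By Gr\"onwall's lemma, $|\bx^\theta-\bx|/\theta\le Ce^{Lt}$, and as $\theta\to0$,
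\[
\frac{\bx^\theta(t)-\bx(t)}\theta\to\int_0^t\Phi(t,s)\bigl[\bF(\bx,b)-\bF(\bx,a)\bigr](s)\,ds .
\]
By convexity, the control cost increases by at most $\theta[c(b)-c(a)]$. Optimality of $a$, dominated convergence and Fubini's theorem now give
\[
\int_0^\infty e^{-\rho t}\bigl[H(t,b)-H(t,a)\bigr]dt\ge0 .
\]
Hence $a=b$ almost everywhere.

Explicitly, if the decision maker controls region $l$, then $u_l$ minimises $p_l(u)+u\,m_kx_k(\lambda_l-\lambda_k)$ and $v_l$ minimises $q_l(v)-v\,x_l\lambda_l$. The minimiser of $\alpha p(u)+zu$ is
\[
\psi_\alpha(z)=\begin{cases}1,&z\le\alpha,\\ \sqrt{\alpha/z},&z>\alpha,\end{cases}
\]
and that of $Bq(v)-zv$ is $0$ when $z\le B$. The components of $\lambda$ lie in $[-1/4,9/4]$, so $m_jx_j(\lambda_i-\lambda_j)\le B$ and $x_l\lambda_l\le B$. Therefore the controls at the disposal of the decision maker satisfy
\begin{equation}\label{rule}
u_i=1,\qquad v_i=v_j=0,\qquad u_j=\psi_\varepsilon\bigl(m_ix_i(\lambda_j-\lambda_i)\bigr).
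\end{equation}
For player $j$, and for the planner when $\eta=2$, we have $\lambda_j-\lambda_i\ge1/2$. As $\psi_\varepsilon(z)\le\sqrt{\varepsilon/z}$ for $z>0$, this gives \eqref{leak}. For the planner with $\eta=1$, we have $m_ix_i(\lambda_j-\lambda_i)\le2\delta m_iM\le\varepsilon$, so $u_j=1$.

\paragraph{Step 2: uniqueness and feedback form.} Consider the planner, or player $j$ facing $(u_i,v_i)=(1,0)$. Substituting \eqref{rule}, we find that $(\bx,\lambda)$ solves a system
\[
\dot\bx=G(\bx,\lambda),\qquad\dot\lambda=\rho(\lambda-w)-N(\bx,\lambda).
\]
Here $G$ and $N$ do not depend on $\rho$, and they have a Lipschitz constant $L_1>0$ on $D_M\times\{|\lambda|\le3\}$. We apply the usual cone argument of invariant manifold theory. Take two optimal solutions, from possibly different initial states, and put $\xi=|\bx-\bx'|$ and $\zeta=|\lambda-\lambda'|$. Almost everywhere,
\[
\dot\xi\le L_1(\xi+\zeta),\qquad\dot\zeta\ge\rho\zeta-L_1(\xi+\zeta).
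\]
If $\rho\ge4L_1$, then $\frac d{dt}(\zeta-\xi)\ge2L_1(\zeta-\xi)$. Since $\zeta$ is bounded, $\zeta(0)\le\xi(0)$.

It follows that $\lambda(0)=\Lambda(\bx(0))$ for a $1$-Lipschitz function $\Lambda$ on $D_M$, and that the optimum is unique. Continuations of optima are optimal, so \eqref{costate} gives $\lambda(t)=\Lambda(\bx(t))$ for all $t$. In particular, from every initial state, the best response of player $j$ to $(1,0)$ is generated by $v_j=0$ and
\[
u_j=U(\bx):=\psi_\varepsilon\bigl(m_ix_i(\Lambda_j(\bx)-\Lambda_i(\bx))\bigr).
\]
The Lipschitz constant of $U$ is bounded independently of $\rho$.

\paragraph{Step 3: equilibria.} By Proposition \ref{basic}, player $i$ has a best response to any control of player $j$. By Step 1 it is $(1,0)$. Together with Step 2, this proves existence and uniqueness of the open-loop equilibrium.

It remains to show that $(1,0)$ is also a best response to the rule $(U,0)$. Let $L_2$, independent of $\rho$, be a Lipschitz constant on $D_M$ of the vector field generated by these two rules. Let player $i$ use any control $(u_i,v_i)$ instead, and put $d=1-u_i+v_i$. The vector field changes by at most $2M(1+m_j)d=Bd/2$. So the state at time $t$ changes by at most $\frac B2\int_0^te^{L_2(t-s)}d(s)\,ds$. If $\rho\ge2L_2$, the discounted damage of player $i$ falls by at most
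\[
\frac{\rho}{\rho-L_2}\,\frac B2\int_0^\infty e^{-\rho s}d(s)\,ds\le B\int_0^\infty e^{-\rho s}d(s)\,ds .
\]
The control cost of the deviation is at least the right side. Hence the rules $(1,0)$ and $(U,0)$ form a Markovian equilibrium. \qed

\subsection{Proof of Proposition \ref{curves}}

Extend $f_k$ to a $C^2$ function near $0$. In the coordinates $(x_l,x_k)$, the Jacobian of $(\Sigma_l)$ at $(A,0)$ is
\[
\begin{pmatrix}f_l'(A)&m_k\\0&f_k'(0)-m_k\end{pmatrix}.
\]
It has one positive and one negative eigenvalue. By the stable manifold theorem, there is a $C^1$ forward invariant curve through the saddle, tangent to the stable eigenvector, which eventually contains every path converging to the saddle. It is thus locally a graph $x_l=\sigma(x_k)$ that solves \eqref{sigma}, with
\[
\sigma'(0)=-\frac{m_k}{m_k+f_l'(A)-f_k'(0)}\in(-1,0).
\]
The function $h(y)=m_ky-f_k(y)$ is positive on $(0,A']$ if $A'$ is close to $A$, so \eqref{sigma} is a regular equation there. The graph of any solution of \eqref{sigma} consists of paths converging to the saddle. This gives uniqueness.

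Let $y_0\le A$ be maximal such that $\sigma$ exists and $-1<\sigma'<0$ on $[0,y_0)$. Then $\sigma$ has a limit at $y_0$, with $0\le A-y_0<\sigma(y_0)<A$, and it continues beyond $y_0$. By \eqref{sigma},
\[
1+\sigma'(y_0)=-\frac{f_l(\sigma(y_0))+f_k(y_0)}{h(y_0)}>0 .
\]
Suppose that $\sigma'(y_0)=0$. The function $y\mapsto f_l(\sigma(y))+m_ky=-h(y)\sigma'(y)$ is positive on $(0,y_0)$. It would vanish at $y_0$ with derivative $m_k>0$, which is impossible. So $-1<\sigma'(y_0)<0$. Therefore $y_0=A$, and the strict inequalities, together with $\sigma>0$, hold slightly beyond $A$.

Now let $\bx(0)\in[0,A]^2$ and $z_l(0)>0$. Along $(\Sigma_l)$, $x_k$ stays in $[0,A]$ and tends to $0$. By \eqref{key}, $\dot z_l=f_l(x_l)-f_l(\sigma(x_k))$, so $z_l$ stays positive. Suppose that $x_l\le A$ at all times. Since $\sigma(x_k)\to A$, we get $x_l\to A$ and $z_l\to0$. But $f_l$ is increasing near $A$, so $z_l$ is eventually increasing, a contradiction. \qed

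\subsection{Proof of Theorem \ref{main}}

\paragraph{(a) implies (b).} Let $\bx_0\in\Omega^*$ and $u_i,u_j>0$ almost everywhere. While the path is in $[0,A']^2$, identity \eqref{key} reads
\[
\dot z_l=c_lz_l-E_l,\qquad c_l(t)=\int_0^1f_l'\bigl(\sigma_l(x_k)+sz_l\bigr)\,ds .
\]
Hence
\begin{equation}\label{duhamel}
z_l(t)=e^{\int_0^tc_l}z_l(0)-\int_0^te^{\int_s^tc_l}E_l(s)\,ds\le0 .
\end{equation}
In particular $x_l\le\sigma_l(x_k)\le A<A'$ for $l=i,j$. So the path never leaves $[0,A']^2$, and it stays in $\Omega^*$.

We claim that $z_l(t)<0$ for $t>0$. This follows from \eqref{duhamel} if $z_l(0)<0$. If $z_l(0)=0$, then $x_l(0)>0$, and $x_l$ stays positive because $\dot x_l\ge-Cx_l$. Thus $E_l\ge(1-\mu_l)u_km_lx_l>0$ almost everywhere, and \eqref{duhamel} again gives the claim.

By \eqref{total}, $\dot X\le-|f_i(x_i)|-|f_j(x_j)|$. The functions $t\mapsto f_l(x_l(t))$ are therefore integrable. They are also Lipschitz, so they tend to $0$. Hence each $x_l$ converges to $0$ or to $A$. Suppose that $x_l\to A$. From $x_l\le\sigma_l(x_k)\le A$ we get $z_l\to0$ and $c_l\to f_l'(A)>0$. For large $t$, then, $\dot z_l\le c_lz_l<0$. A negative decreasing function cannot tend to $0$. So $X\to0$.

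On $[0,A]$ we have $f_l(x)\le-\kappa x+Cx^2$, and so $\dot X\le(-\kappa+CX)X$. Since $X\to0$, it eventually decays at rate at least $\kappa/2$, and it is integrable. Consequently
\[
X(t)\le X(0)\exp\Bigl(C\int_0^\infty X\,ds\Bigr)e^{-\kappa t}.
\]

\paragraph{(b) implies (c), (d) and (e).} This follows from Proposition \ref{basic}(iii).

\paragraph{Each of (c), (d) and (e) implies (a).} Let $\bx_0\notin\Omega^*$. By \eqref{escape}, after relabelling the regions, the path $\bar\bx$ of $(\Sigma_i)$ satisfies $\bar x_i(T)>c$ for some $T\ge0$ and $c\in(A,K_i)$. Choose $M\ge M_0$ with $\bx_0\in D_M$, and use the data \eqref{family} with $\eta=2$. By Proposition \ref{exist}, for large $\rho$ the three managed paths exist and solve
\begin{equation}\label{pert}
\dot x_i=f_i(x_i)+m_jx_j-\varphi(t),\qquad\dot x_j=f_j(x_j)-m_jx_j+\varphi(t),\qquad0\le\varphi\le\omega .
\end{equation}
Gr\"onwall's lemma gives $|\bx(T)-\bar\bx(T)|\le C_T\omega$, where $C_T$ does not depend on $\varepsilon$, on $\rho$, or on the initial state in $D_M$. Choose first $\varepsilon$ so small that $C_T\omega<\bar x_i(T)-c$ and $\omega<f_i(c)$, and then $\rho$ as in Proposition \ref{exist}. Then $x_i(T)>c$, and $\dot x_i\ge f_i(x_i)-\omega>0$ whenever $x_i$ is close to $c$. Hence $x_i(t)\ge c>A$ for all $t\ge T$. All three paths persist, which also proves the last assertion of the theorem. \qed

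\subsection{Proof of Proposition \ref{anyrho}}

Fix $M\ge M_0$ with $\bx_0\in D_M$, and let $\varepsilon\le1$.

\paragraph{Step 1: convergence to the one-way system.} Let $\varepsilon_\nu\to0$, and let $\bx^\nu$ be planner's or open-loop equilibrium paths for $\varepsilon_\nu$ whose initial states in $D_M$ converge to $\mathbf y$. We claim that $\bx^\nu$ converges locally uniformly to the path $\bar\bx$ of $(\Sigma_i)$ from $\mathbf y$. It suffices to prove this along a further subsequence of any subsequence.

Comparison with the control $(1,0)$ gives $J_i+J_j\le2n(M)/\rho$ in both settings. Therefore
\[
\int_0^\infty e^{-\rho t}\bigl(1-u_i^\nu+v_i^\nu+v_j^\nu\bigr)dt\le\frac{2\varepsilon_\nu n(M)}\rho\to0 .
\]
Along a subsequence, $u_j^\nu$ converges weakly$^*$ to some $\tilde u$. By Proposition \ref{basic}, $\bx^\nu$ converges to the path $\tilde\bx$ with $u_i=1$, $u_j=\tilde u$ and $v_i=v_j=0$.

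Now compare with $(u_j,v_j)=(\sqrt{\varepsilon_\nu},0)$. In the game the control of region $i$ is left unchanged; for the planner it is set to $(1,0)$. The comparison paths converge to $\bar\bx$. The running costs $\varepsilon_\nu p(\sqrt{\varepsilon_\nu})\le\sqrt{\varepsilon_\nu}$ and $n_i\le\varepsilon_\nu n(M)$ tend to $0$. Optimality for the planner, or for player $j$, thus yields
\[
\int_0^\infty e^{-\rho t}n(\tilde x_j)\,dt\le\int_0^\infty e^{-\rho t}n(\bar x_j)\,dt .
\]
On the other hand, $\dot{\tilde x}_j=f_j(\tilde x_j)-m_j\tilde x_j+\tilde um_i\tilde x_i$, so $\tilde x_j\ge\bar x_j$ by scalar comparison. As $n$ is strictly increasing, $\tilde x_j=\bar x_j$. Then $\tilde um_i\tilde x_i=0$ almost everywhere, and $\tilde\bx=\bar\bx$.

\paragraph{Step 2: persistence.} Choose $T\ge 0$ and $c\in(A,K_i)$ such that the path of $(\Sigma_i)$ from $\bx_0$ has $x_i(T)>c$. Let $Q=\{\bx\in D_M:x_i\ge c\}$. Along $(\Sigma_i)$ we have $\dot x_i\ge f_i(x_i)$, and $f_i(c)>0$. So paths of $(\Sigma_i)$ from $Q$ have $x_i(t)>c$ for all $t>0$.

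By Step 1 and compactness of $Q$, the following holds for small $\varepsilon$ and for every planner's or open-loop equilibrium path. If it starts at $\bx_0$, it is in $Q$ at time $T$. If it starts in $Q$, it satisfies $x_i\ge(A+c)/2$ on $[0,1]$ and is in $Q$ at time $1$. By Proposition \ref{basic}(iii), the second statement applies successively at the dates $T,T+1,\dots$. Hence $x_i(t)\ge(A+c)/2$ for all $t\ge T$. \qed

\subsection{Proof of Proposition \ref{nest}}

The function $f_j(y)/y$ is negative on $(0,A)$ and has a positive derivative at its zero $A$. So there is $\bar m>0$, depending only on $f_i$ and $f_j$, with the following two properties for $m_j<\bar m$. The function $g(y)=f_j(y)-m_jy$ has a zero $y^*\in(A,2A)$, is negative on $(0,y^*)$, and is positive just to the right of $y^*$. Moreover,
\begin{equation}\label{small}
f_i(A/2)+2Am_j<0 .
\end{equation}
We use \eqref{family} with $M=M_0$ and $\eta=1$. For large $\rho$, the planner's paths are the uncontrolled ones and the equilibrium paths solve \eqref{pert}. By Theorem \ref{main}, a managed or uncontrolled path that reaches $\{X<A\}$ leads to extinction.

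(i) The uncontrolled path from $(x_i,x_j)=(A,0)\in\Omega^*$ reaches $\{X<A\}$. So do the uncontrolled paths from a relatively open neighbourhood $O$ of this point. Choose $c\in(A,K_i)$ such that $O_1=O\cap\{x_i>c\}$ is nonempty. If $\omega<f_i(c)$, solutions of \eqref{pert} from $O_1$ satisfy $x_i\ge c$ at all times.

(ii) Along the uncontrolled path from $(0,y^*)$, we have $x_i>0$ for $t>0$ and $\dot x_j=g(x_j)+m_ix_i$. As $g(y^*)=0$, it follows that $x_j(1)>y^*$. Choose $c'\in(y^*,x_j(1))$ with $g(c')>0$. The set $\{x_j\ge c'\}$ is forward invariant for the uncontrolled system. By continuity, there is $y\in(0,y^*)$ such that the uncontrolled path from $(0,y)$ also has $x_j(1)>c'$.

Along $(\Sigma_i)$ from $(0,y)$, in contrast, $x_j$ decreases to $0$, and $x_i\le A/2$ by \eqref{small}. So $X(T)<3A/4$ for some $T$. Let $O_2$ be a relatively open neighbourhood of $(0,y)$ on which both strict inequalities, $x_j(1)>c'$ without control and $X(T)<3A/4$ along $(\Sigma_i)$, remain true. Uncontrolled paths from $O_2$ persist. If $\omega$ is small, every solution of \eqref{pert} from $O_2$ has $X(T)<A$.

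The sets $O_1$ and $O_2$ do not depend on $\varepsilon$ or $\rho$. It remains to take $\varepsilon$ small enough for both parts, and then $\rho$ as in Proposition \ref{exist}. \qed

\subsection{Proof of Proposition \ref{patient}}

We use two facts. First, by Theorem \ref{main} and Proposition \ref{basic}(iii), a managed path that does not lead to extinction has $X>A$ at all times. Second, there is $\kappa'>0$ such that $f_l(x)\le-\kappa'x$ on $[0,A/2]$. Once $X\le A/2$, it therefore decays exponentially under every control. By convexity $n_l(x)\le n_l(A)x/A$ on $[0,A]$, so the remaining undiscounted damage is uniformly bounded.

(i) For $\bx_0\in Q$, some control gives $X(T)<A/2$ at a finite time $T$. By continuous dependence, this remains true if we replace $u_l$ by $\max(u_l,\delta)$ and $v_l$ by $\min(v_l,1-\delta)$ with $\delta>0$ small. The modified control also works for all nearby initial states. Follow it until $T$, and make no effort afterwards. Covering $Q$ by finitely many such neighbourhoods, we see that the planner's minimal cost on $Q$ is at most a constant $C_1$ independent of $\rho$. A path with $X>A$ at all times costs at least $\min_ln_l(A/2)/\rho$. For small $\rho$ it is not optimal.

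(ii) Say that \eqref{alone} holds with $l=i$. Then $m_j>\gamma_j$. Choosing $1-\theta$ slightly above $\gamma_j/m_j$ and $\bar v$ close to $1$, we obtain $\theta,\bar v\in(0,1)$ with
\[
(1-\theta)m_j>\gamma_j,\qquad\theta(\bar v-\gamma_i)>(1-\theta)m_i .
\]
Let $Y=\theta x_i+x_j$. If region $i$ plays $(1,\bar v)$, then whatever region $j$ does,
\[
\dot Y\le\bigl[\theta(\gamma_i-\bar v)+(1-\theta)m_i\bigr]x_i+\bigl[\gamma_j-(1-\theta)m_j\bigr]x_j\le-\beta Y
\]
for some $\beta>0$. Thus $\mathcal E=\mathbb R_+^2$. Every path enters $D_{M_0}$, so by Proposition \ref{basic}(iii) we need only consider initial states in $D_{M_0}$. Part (i) then settles the case of the planner.

In either game, player $i$ can play $(1,\bar v)$ until a fixed time by which $X\le A/2$, and $(1,0)$ afterwards. Hence its equilibrium cost is at most a constant $C_2$, independent of $\rho$ and of the initial state in $D_{M_0}$.

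Next, there is $c_0>0$ such that $\int_0^1R_i\,dt\ge c_0$ for every path in $D_{M_0}$ with $X\ge A$ on $[0,1]$. Otherwise, weak$^*$ compactness and Proposition \ref{basic}(i) would give such a path with $\int_0^1R_i\,dt=0$. It would have $x_i\equiv0$, $x_j\ge A$ and $u_i>0$ almost everywhere on $[0,1]$. But then $\dot x_i=u_im_jx_j>0$, which is absurd.

An equilibrium path that does not lead to extinction therefore satisfies
\[
C_2\ge J_i\ge c_0\sum_{\nu\ge1}e^{-\rho\nu}=\frac{c_0}{e^\rho-1}.
\]
This is impossible for small $\rho$. \qed

\begin{thebibliography}{99}

\bibitem{TBL} P.~C. Tobin, L. Berec, A.~M. Liebhold, Exploiting Allee effects for managing biological invasions. \emph{Ecology Letters} 14 (2011), 615--624.

\bibitem{Am} P. Amarasekare, Allee effects in metapopulation dynamics. \emph{American Naturalist} 152 (1998), 298--302.

\bibitem{KL} Y. Kang, N. Lanchier, Expansion or extinction: deterministic and stochastic two-patch models with Allee effects. \emph{Journal of Mathematical Biology} 62 (2011), 925--973. arXiv:1003.0121.

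\bibitem{PL} A.~B. Potapov, M.~A. Lewis, Allee effect and control of lake system invasion. \emph{Bulletin of Mathematical Biology} 70 (2008), 1371--1397.

\bibitem{CQT} C. Costello, N. Qu\'erou, A. Tomini, Private eradication of mobile public bads. \emph{European Economic Review} 94 (2017), 23--44.

\bibitem{LHS} A. Lampert, A. Hastings, J.~N. Sanchirico, Slow treatment promotes control of harmful species by multiple agents. \emph{Conservation Letters} 11 (2018), e12568.

\bibitem{MXZ} K.-G. M\"aler, A. Xepapadeas, A. de Zeeuw, The economics of shallow lakes. \emph{Environmental and Resource Economics} 26 (2003), 603--624.

\bibitem{CXZ} Y. Cai, A. Xepapadeas, A. de Zeeuw, Solving Nash equilibria in nonlinear differential games for common-pool resources. arXiv:2506.06646 (2025).

\bibitem{BRS} R. Boucekkine, W. Ruan, U. Sahlin, Multilateral governance of invasive alien species management: An ecological-economic model with Allee effect. arXiv:2610.14916 (2026).

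\bibitem{Au} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, Boston, 1991.

\bibitem{DS} M. De Lara, L.~S. Sepulveda Salcedo, Viable control of an epidemiological model. arXiv:1510.01055 (2015).

\bibitem{AEPS} T. Aschenbruck, W. Esterhuizen, M. Padmanabha, S. Streif, Sustainability analysis of interconnected food production systems via theory of barriers. arXiv:2003.09447 (2020).

\bibitem{AV} S.~M. Aseev, V.~M. Veliov, Maximum principle for infinite-horizon optimal control problems with dominating discount. \emph{Dynamics of Continuous, Discrete and Impulsive Systems, Series B} 19 (2012), 43--63.

\end{thebibliography}

\end{document}
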